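\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Reg}{Reg}

\title{Reinforcement Learning with Hidden Exogenous States:\\
Minimax Regret in Finite MDPs at Any Exogenous Time Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
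Exogenous variables often change much more slowly than the variables an agent controls. Regret bounds that grow with the diameter or bias span then become vacuous. This paper shows that the dependence on the exogenous time scale can be removed without finding the exogenous variables. We consider an MDP with $S$ states, $A$ actions and rewards in $[0,1]$, whose Markov state is an unknown, possibly many-to-one function of finite latent exogenous and endogenous states. The learner is given a bound $H$ on the \emph{endogenous span}, which measures how much optimal values vary when the exogenous state is held fixed. Our algorithm sorts its optimistic values and shortens every gap longer than $2H$. On one trajectory of length $T\ge\mathrm{poly}(H,S,A)$, its expected regret is $\tO(S\sqrt{HAT})$ for every exogenous transition law, with only logarithmic dependence on the number of latent states. A matching lower bound shows that this rate is minimax optimal. The optimal algorithm solves a fixed-point equation for which we have no efficient method; a polynomial-time variant loses a factor $\sqrt S$. When the decomposition is given, the minimax regret is $\widetilde\Theta(\sqrt{HSAT})$. Thus, up to logarithms, mixing costs exactly a factor $\sqrt S$. Even an unknown invertible mixing costs at least $S^{1/8}$.
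\end{abstract}

\section{Introduction}

Consider a controller that runs the cooling plant of a building. A poor decision is felt for a few hours. The season, which the controller cannot influence, affects the energy bill for months. The sensors do not separate the two, because a temperature reading reflects both the weather and earlier decisions. The largest differences in value between states are therefore due to the season. A small error in estimating how an action affects the transition to a ``cheap'' season can outweigh everything that the action really does.

\citet{TD} proposed a remedy: discover the exogenous part of the state, estimate the reward that it explains, and subtract that reward. They proved that the subtraction preserves optimal policies, and they measured large speedups. Their method relies on an additive reward and a linear mixing of the variables, and they left exploration and sample size for future work. They also asked how to use, in an unknown MDP, the planning speedups that \citet{Bray} obtains when the endogenous variables settle faster than the exogenous ones. We study three questions that come out of their work.
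\begin{itemize}
\item[RQ1:] Can an agent learn, without resets, at a rate that depends only on the endogenous time scale?
\item[RQ2:] Must it discover the exogenous variables to do so?
\item[RQ3:] How much is it worth to be given the decomposition?
\end{itemize}

We measure the endogenous time scale by the \emph{endogenous span} $H$. This is the smallest bias span that can be reached by subtracting some function of the exogenous state from the reward. It can stay bounded while the ordinary bias span tends to infinity, and it can be finite when the MDP is not weakly communicating.

Our approach works on values instead of state variables. States that share an exogenous state have values within about $H$ of one another. Hence a much wider gap in the sorted list of values reflects only luck, and closing it should not affect any decision. We call this operation \emph{gap compression}. It needs no information about the decomposition.

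There are two difficulties. First, the learner has only optimistic estimates, whose gaps need not respect the exogenous structure. Second, the compression depends on the data, so the value function is not close to any fixed function, and a uniform concentration bound loses a factor $\sqrt S$. We handle both by comparing the learner's values with those of an exogenous Markov reward process that is discounted nonlinearly. The family of all such processes turns out to have only logarithmic statistical complexity.

The exogenous state may influence both the endogenous transitions and the optimal action. We assume no additive reward, no linearity, no ergodicity and no given exploration policy. We do assume that the MDP is finite, that the observed state is Markov, and that bounds on $H$ and on the number of latent states are known.

Section~\ref{sec:prior} reviews prior work and Section~\ref{sec:defs} defines the model. Section~\ref{sec:alg} presents and analyzes the algorithms, and Section~\ref{sec:lower} proves lower bounds. The main contributions, stated for $T\ge\mathrm{poly}(H,S,A)$ and up to logarithms, are
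\begin{itemize}
\item an algorithm with regret $S\sqrt{HAT}$ under arbitrary unknown mixing, and a polynomial-time variant with regret $S^{3/2}\sqrt{HAT}$ (Theorem~\ref{thm:main}),
\item a matching lower bound of $S\sqrt{HAT}$ (Theorem~\ref{thm:lower}), and
\item a polynomial separation from the rate $\sqrt{HSAT}$ for a given decomposition, which persists when the unknown mixing is invertible (Corollary~\ref{cor:minimax}).
\end{itemize}

\section{Prior Work}\label{sec:prior}

Our model is the finite version of the exogenous-state MDP of \citet{DTC} and \citet{TD}, with a more general mixing map. The idea of computing values only up to a function of the exogenous state is that of Bray's (\citeyear{Bray}) endogenous value iteration, which assumes a known model and a known decomposition. Our comparison algorithm in Section~\ref{sec:separated} is a learning version of it.

Other guarantees for exogenous variables concern different settings. \citet{Efroni} learn with unknown endogenous coordinates in episodic problems where the exogenous coordinates affect neither the reward nor the endogenous dynamics. \citet{Wan} and \citet{Maran} prove episodic regret bounds when the decomposition and the endogenous mechanism are known. \citet{Pla} give PAC bounds with independent exogenous contexts. These papers reduce the dependence on the number of states. Ours removes the dependence on exogenous persistence.

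For continuing tasks, \citet{JOA} bound the regret in terms of the diameter, and \citet{BT} and \citet{Fruit} in terms of the span $\mathrm{sp}(h^*)$ of the optimal bias. The minimax rate $\sqrt{\mathrm{sp}(h^*)SAT}$ for weakly communicating MDPs is attained by \citet{ZJ}, \citet{BZ} and \citet{ZZC}; the last of these also adapts to the variance of the optimal value function. Each of these quantities includes the exogenous contribution. \citet{Fruit} and \citet{ZZC} clip the total range of the values. Clipping the range at $H$ would not work here, since it would erase the distinctions among all states with a favorable exogenous component.

We borrow several techniques. The bonus proportional to $1/n$, and the accompanying relaxation of optimism, are due to \citet{LO}. Summing variances along a trajectory follows \citet{Azar}. Nonlinear maps inside a Bellman backup are discussed by \citet{vH}, and our multiscale expansion is an instance of chaining \citep{Dudley}. The lower bound combines a tree construction in the style of \citet{JOA} with the random-sign argument of \citet{Paninski}.

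\section{Definitions and Structural Properties of MDPs with Hidden Exogenous States}\label{sec:defs}

\subsection{Exogenous States and Mixing}

\begin{definition}[Exogenous-State MDP]
An exogenous-state MDP has a finite state set $\cZ$, a set of $A$ actions, and a surjection $\xi:\cZ\to\cX$. Action $a$ in state $z$ produces a reward in $[0,1]$ with mean $r(z,a)$ and a next state $z'\sim P_{z,a}$. The law of $\xi(z')$ depends only on $\xi(z)$ and is denoted by $P_X(\cdot\mid\xi(z))$.
\end{definition}

When $z=(e,x)$ and $\xi(z)=x$, this is the factorization $P(x'\mid x)P(e'\mid e,x,a,x')$ of \citet{TD}. We call the sets $\xi^{-1}(x)$ \emph{fibers}, and we call a function \emph{exogenous} if it is constant on fibers. We write $P_{z,a}f$ and $\Var_{z,a}(f)$ for the mean and variance of $f(z')$. If $f$ is exogenous, then $P_{z,a}f=(P_Xf)(z)$ is exogenous and does not depend on $a$.

\begin{definition}[Mixing]
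A mixing is a surjection $\sigma:\cZ\to\cS$ such that the joint law of the reward and $\sigma(z')$, given $(z,a)$, depends only on $(\sigma(z),a)$. The learner observes rewards and the states $s_t=\sigma(z_t)$. We distinguish three settings.
\begin{itemize}
\item \emph{Mixed:} $\cZ$, $\xi$ and $\sigma$ are unknown.
\item \emph{Invertibly mixed:} the same, but $\sigma$ is a bijection.
\item \emph{Separated:} $\sigma$ is the identity and $\xi$ is known.
\end{itemize}
\end{definition}

The observed process is an ordinary MDP with $S=|\cS|$ states. In the mixed setting the exogenous state need not be recoverable from it; a sensor may report only $x+e$, for example.

Let $(\cT v)(z)=\max_a\{r(z,a)+P_{z,a}v\}$, and let $V_n=\cT^n0$ be the optimal $n$-step value. By induction, $V_n$ depends only on $\sigma(z)$. The regret of a learner that starts in $z_1$ and is never reset is
\[
\Reg_T=V_T(z_1)-\E\sum_{t=1}^T r(z_t,a_t).
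\]

\subsection{The Endogenous Span}

Let $\osc(v)=\max\{v(z)-v(z'):\xi(z)=\xi(z')\}$.

\begin{definition}[Endogenous Span]
The endogenous span is at most $H$ if there are a function $w$ with $\osc(w)\le H$ and an exogenous function $g$ such that
\begin{equation}\label{eq:bellman}
w+g=\cT w .
\end{equation}
\end{definition}

For exogenous $f$ we have $\cT(v+f)=\cT v+P_Xf$. Subtracting from $w$ its maximum on each fiber therefore gives another solution. We always use this normalization, under which
\begin{equation}\label{eq:normal}
-H\le w\le0,\qquad g\le1,\qquad |w(z)|\le|P_{z,a}w|+1\quad\text{for all }z,a.
\end{equation}
The second inequality follows from \eqref{eq:bellman} at a state with $w(z)=0$. The third follows from $-w(z)\le g(z)-r(z,a)-P_{z,a}w$.

Equation~\eqref{eq:bellman} says that the MDP with reward $r-g$ has gain zero and bias $w$. Thus $g$ plays the part of the exogenous reward, whether or not $r$ was presented as a sum. With a single fiber, the definition reduces to the usual bias span.

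For an example, take a weakly communicating MDP with bias span $h$ and halve its rewards. Add $x/2$ to the reward, where $x\in\{0,1\}$ is an independent chain that flips with probability $1/\tau$. The bias span becomes $h/2+\tau/4$, while the endogenous span is at most $h/2$.

The next result, which is not needed for the regret bounds, restates the definition in terms of finite-horizon values.

\begin{proposition}[Meaning of the Endogenous Span]
Let $\omega=\sup_n\osc(V_n)$. If the endogenous span is at most $H$, then $\omega\le2H$. If $\omega<\infty$, then the endogenous span is at most $2\omega$.
\end{proposition}
\begin{proof}
On functions modulo exogenous functions, $\osc$ is a norm. The operator $\cT$ is well defined on this quotient and is nonexpansive, because it is monotone and $\cT(v+f)=\cT v+P_Xf$. Solutions of \eqref{eq:bellman} are its fixed points. Hence $\osc(V_n-w)\le\osc(w)$, which gives the first claim. For the second, the set $\{v:\limsup_n\osc(v-V_n)\le\omega\}$ contains $0$, is closed, convex and $\cT$-invariant, and lies in the ball of radius $2\omega$. Brouwer's theorem gives a fixed point in it.
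\end{proof}

Define the action gap $\Delta(z,a)=w(z)+g(z)-r(z,a)-P_{z,a}w$, which lies in $[0,H+1]$.

\begin{lemma}[Regret and Action Gaps]\label{lem:gaps}
Every learner satisfies $\big|\Reg_T-\E\sum_{t\le T}\Delta(z_t,a_t)\big|\le H$.
\end{lemma}
\begin{proof}
For any policy, telescoping gives
\[
\E\sum_{t\le T}r(z_t,a_t)=w(z_1)-\E\,w(z_{T+1})+\E\sum_{t\le T}g(z_t)-\E\sum_{t\le T}\Delta(z_t,a_t).
\]
The sum of $g$ has the same expectation under every policy, and $-\E\,w(z_{T+1})\in[0,H]$. Finally, $\Delta\ge0$, and some policy has $\Delta=0$ throughout.
\end{proof}

\section{Algorithms for Learning without a Decomposition}\label{sec:alg}

The learner knows $\cS$, the actions, $T\ge2$, a bound $H\ge1$ on the endogenous span, and a bound $Z\ge|\cZ|$. The notation $\tO$ hides absolute constants and powers of $\log(4HZAT)$.

\subsection{Gap Compression}

Let $\gamma=1-1/T$. For $U:\cS\to[0,\infty)$ define
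\begin{equation}\label{eq:compress}
\psi_U(v)=\mathrm{length}\Big((-\infty,v]\cap\bigcup_{s\in\cS}[U(s),U(s)+2H]\Big),
\qquad(\cC U)(s)=\gamma\,\psi_U(U(s)).
\end{equation}
Apart from the factor $\gamma$, the operator $\cC$ sorts the values, moves the smallest to zero, and shortens each gap to at most $2H$. With $H=1$, it sends $(5,6,100,100.5)$ to $\gamma\cdot(0,1,3,3.5)$.

Algorithm~\ref{alg:main} inserts this step into optimistic value iteration. Given estimates $\hat r,\hat P$ and a bonus $b$, it uses functions satisfying
\begin{equation}\label{eq:plan}
Q_t(s,a)=\hat r(s,a)+\hat P_{s,a}W_{t+1}+b(s,a),\qquad
U_t=\max_aQ_t(\cdot,a),\qquad W_t=\cC U_t .
\end{equation}
We consider two planners. The \emph{iterated planner} starts from $W_{T+1}=0$ and works backward. The \emph{fixed-point planner} takes a solution of \eqref{eq:plan} that does not depend on $t$, say the lexicographically smallest. One exists by Brouwer's theorem, since $W_{t+1}\mapsto W_t$ maps $[0,2SH]^{\cS}$ continuously into itself.

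\begin{algorithm}[t]
\caption{Optimistic Learning with Gap Compression}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=1$ \textbf{to} $T$}
\IF{$t=1$, or the visit count of $(s_{t-1},a_{t-1})$ has just reached one of $1,2,4,\dots$}
\STATE Begin an epoch. Set $n(s,a)$ to the larger of $1$ and the visit count of $(s,a)$
\STATE Set $\hat r,\hat P$ to the empirical means (any reward in $[0,1]$ and any law if unvisited)
\STATE Set $b(s,a)=\epsilon+c/n(s,a)$ and solve \eqref{eq:plan} for times $t,\dots,T$
\ENDIF
\STATE Take an action $a_t$ maximizing $Q_t(s_t,\cdot)$; observe the reward and $s_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $J=\lfloor\log_2S\rfloor+3$, $\iota_0=12\log(4HZAT)$ and $\iota=C_0\iota_0$, where $C_0$ is a sufficiently large absolute constant. Let $B=2SH$. Set $\kappa=6J$ for the fixed-point planner and $\kappa=S+1$ for the iterated planner. The remaining parameters are
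\begin{equation}\label{eq:params}
\lambda=\min\Big\{\sqrt{\frac{SA}{B\kappa T}},\ \frac1{JB^2S^2}\Big\},\qquad
\epsilon=4\lambda B\kappa,\qquad c=\frac{3J\iota}{\lambda}.
\end{equation}
The constant $\epsilon$ has no effect on the actions and is included to simplify the analysis.

\subsection{Analysis of Gap Compression}

\begin{theorem}[Regret under Unknown Mixing]\label{thm:main}
In the mixed setting, suppose that there are at most $Z$ latent states and that the endogenous span is at most $H$. For every exogenous kernel $P_X$ and every initial state:
\begin{enumerate}
\item[(a)] With the fixed-point planner, Algorithm~\ref{alg:main} has $\Reg_T=\tO(S\sqrt{HAT}+H^2S^5A)$.
\item[(b)] With the iterated planner, it has $\Reg_T=\tO(S^{3/2}\sqrt{HAT}+H^2S^5A)$ and uses $\tO(S^3A^2T)$ arithmetic operations.
\end{enumerate}
\end{theorem}

The analysis takes place on $\cZ$. We regard functions of $s$ as functions of $z$ through $\sigma$, and we lift the empirical kernel by setting
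\[
\hat P_{z,a}(z')=\hat P_{\sigma(z),a}(\sigma(z'))\;P_{z,a}\big(z'\mid\sigma(z')\big).
\]
If the conditioning event has probability zero, any law on that event may be used. The lifted kernel agrees with the observed one on functions of $\sigma(z')$, so \eqref{eq:plan} still holds. We omit the arguments $(z,a)$ when they are clear.

We need four lemmas, which are proved in Appendix~\ref{app:lemmas}. The first is what saves the factor $\sqrt S$. Let $\Psi$ be the set of nondecreasing $1$-Lipschitz maps $\psi:\R\to[0,B]$ with $\psi(0)=0$. Every $\psi_U$ belongs to $\Psi$. For $\psi\in\Psi$, let $\phi_\psi$ be the exogenous function that solves
\begin{equation}\label{eq:phi}
\phi_\psi=\gamma\,\psi(g+P_X\phi_\psi).
\end{equation}
It exists and is unique because the right side is a $\gamma$-contraction. One can view it as the value of the exogenous reward $g$ under the nonlinear discount $\psi$.

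\begin{lemma}[Multiscale Expansion]\label{lem:chain}
Let $j_*=\lfloor\log_2S\rfloor$ and $d_j=\min\{2^j,S\}$. There are sets $\cF_0,\dots,\cF_{j_*}$, independent of the data, with $|\cF_j|\le\exp(2^j\iota_0/2)$, such that for every $\psi\in\Psi$,
\[
\phi_\psi=f_0+\dots+f_{j_*+1},\qquad f_j\in\cF_j\ \text{ for }j\le j_*.
\]
Every term is exogenous and satisfies $\|f_j\|_\infty\le B$ and $|f_j|\le|P_Xf_j|+6/d_j$ pointwise.
\end{lemma}

The terms drawn from larger sets satisfy a tighter inequality, and will therefore have smaller total variance along a trajectory. Call $f:\cZ\to\R$ \emph{$d$-accurate} in an epoch if, for all $(z,a)$,
\[
|(\hat P-P)f|\le\sqrt{d\,\iota\Var(f)/n}+S\|f\|_\infty\,\iota/n .
\]

\begin{lemma}[Good Epochs]\label{lem:good}
With probability at least $1-1/(2HT)$, every epoch is \emph{good}, in the following sense: $|\hat r-r|\le\sqrt{\iota/n}$ everywhere, every function is $S$-accurate, $w$ is $1$-accurate, and every member of $\cF_j$ is $2^j$-accurate.
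\end{lemma}

The next two lemmas hold for any $B\ge2H$ and $\kappa\ge1$ with the parameters \eqref{eq:params}. Of the properties of a good epoch, they use only the first two.

\begin{lemma}[Variance Potential]\label{lem:potential}
In a good epoch, let $F_t=\sum_if_{i,t}$ have at most $J$ terms. Suppose that $f_{i,t}$ is $d_i$-accurate with $d_i\le S$, that $\|f_{i,t}\|_\infty\le B$, and that
\[
|f_{i,t}(z)|\le|P_{z,a}f_{i,t+1}|+\eta_i\quad\text{for all }z,a,\qquad\sum_id_i\eta_i\le\kappa,
\]
where $\eta_i\ge0$. Then $\Lambda_t=\lambda\sum_id_i(f_{i,t}^2-B^2)$ takes values in $[-1,0]$, and
\[
|\hat r-r|+|(\hat P-P)(F_{t+1}+\Lambda_{t+1})|\le\beta_t:=P\Lambda_{t+1}-\Lambda_t+b .
\]
\end{lemma}

\begin{lemma}[Summation]\label{lem:sum}
Suppose that all epochs are good with probability at least $1-1/(2HT)$. Suppose that each good epoch has functions $\Lambda_t,\beta_t$ as in Lemma~\ref{lem:potential} and $D_t:\cZ\to[0,2B]$, all determined when the epoch begins, such that
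\begin{equation}\label{eq:key}
\Delta(z,a)+D_t(z)\le\hat P_{z,a}D_{t+1}+2\beta_t(z,a)+2H/T
\end{equation}
whenever $a$ maximizes $Q_t(z,\cdot)$. Then $\Reg_T=\tO(\sqrt{B\kappa SAT}+B^2S^3A)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a good epoch and write $\psi_t=\psi_{U_t}$. We construct functions satisfying \eqref{eq:key}.

\medskip\noindent\textbf{The exogenous reference.}
Define exogenous functions by
\[
u_t=g+P_X\phi_{t+1},\qquad\phi_t=\gamma\,\psi_t(u_t).
\]
For the fixed-point planner, $\psi_t=\psi$ does not depend on $t$, and we take $\phi_t=\phi_\psi$. For the iterated planner, we start from $\phi_{T+1}=0$.

Lemma~\ref{lem:potential} applies to $F_t=w+\phi_t$. By \eqref{eq:normal}, the term $w$ has $d=\eta=1$. For the fixed-point planner, expand $\phi_\psi$ by Lemma~\ref{lem:chain}. This gives $J$ terms in all, each with $d\eta\le6$. For the iterated planner, $0\le\phi_t\le\max\{u_t,0\}\le1+P_X\phi_{t+1}$, so $\phi_t$ is a single term with $d=S$ and $\eta=1$.

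Let $\Lambda_t,\beta_t$ be given by that lemma, and set
\[
D_t=W_t-\phi_t-w-\Lambda_t .
\]
Substitute $W_{t+1}=F_{t+1}+\Lambda_{t+1}+D_{t+1}$ into \eqref{eq:plan}. Since $r+PF_{t+1}=u_t+w-\Delta$ and $P\Lambda_{t+1}+b=\Lambda_t+\beta_t$, and the estimation error is at most $\beta_t$, we get for all $(z,a)$
\begin{equation}\label{eq:sandwich}
0\le Q_t-\big(u_t+w+\Lambda_t-\Delta+\hat PD_{t+1}\big)\le2\beta_t .
\end{equation}

\medskip\noindent\textbf{Optimism.}
Let $\zeta_t=\max\{0,-\min_zD_t(z)\}$. The left side of \eqref{eq:sandwich}, at an action with $\Delta=0$, gives
\begin{equation}\label{eq:optimism}
U_t\ge u_t+(w+\Lambda_t-\zeta_{t+1}).
\end{equation}
The term in parentheses is nonpositive, and $\psi_t$ is nondecreasing and $1$-Lipschitz. Hence
\[
W_t\ge\gamma\psi_t(u_t)+\gamma(w+\Lambda_t-\zeta_{t+1})\ge\phi_t+w+\Lambda_t-\gamma\zeta_{t+1},
\]
so $\zeta_t\le\gamma\zeta_{t+1}$. For the fixed-point planner $\zeta_t=\zeta_{t+1}$, and for the iterated planner $\zeta_{T+1}=0$. In both cases $\zeta_t=0$ for all $t$. Thus $0\le D_t\le B+H+1\le2B$.

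\medskip\noindent\textbf{Compression does not increase the excess over the reference.}
By \eqref{eq:optimism}, $u_t(z)\le U_t(z)+2H$ for every $z$. We claim that
\[
\psi_t(U_t(z))-\psi_t(u_t(z))\le U_t(z)-u_t(z).
\]
If $u_t(z)\le U_t(z)$, this is the Lipschitz property. Otherwise $u_t(z)$ lies in $[U_t(z),U_t(z)+2H]$. By \eqref{eq:compress}, $\psi_t$ has slope one on that interval, so equality holds. Multiplying by $\gamma$ and using $U_t-u_t\ge-2H$, we obtain $W_t-\phi_t\le U_t-u_t+2H/T$. That is,
\begin{equation}\label{eq:excess}
D_t\le U_t-u_t-w-\Lambda_t+2H/T .
\end{equation}
At a greedy action $U_t=Q_t$, so the right side of \eqref{eq:sandwich} turns \eqref{eq:excess} into \eqref{eq:key}.

Lemmas~\ref{lem:good} and~\ref{lem:sum} now give both regret bounds. For the running time, there are $O(SA\log T)$ epochs, each with at most $T$ backups of cost $O(S^2A)$.
\end{proof}

\subsection{Comparison with a Given Decomposition}\label{sec:separated}

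To measure the cost of mixing, we need the rate in the separated setting. We modify Algorithm~\ref{alg:main} with the iterated planner in two ways. First, we replace $\cC$ by clipping within each fiber:
\[
W_t=\min\{U_t-\underline U_t,\,2H\},\qquad\underline U_t(z)=\min_{\xi(z')=\xi(z)}U_t(z').
\]
Second, we pool the exogenous transitions. Let $\hat p_{z,a}$ be the empirical next-state law, and let $q_x$ be the empirical law of $\xi(z')$ over all visits to fiber $x$. We use
\begin{equation}\label{eq:pooled}
\hat P_{z,a}(z')=q_{\xi(z)}(\xi(z'))\;\hat p_{z,a}\big(z'\mid\xi(z')\big),
\end{equation}
choosing undefined laws arbitrarily. The parameters are \eqref{eq:params} with $B=2H$ and $\kappa=1$.

\begin{theorem}[Regret with a Given Decomposition]\label{thm:sep}
In the separated setting with endogenous span at most $H$, the modified algorithm has $\Reg_T=\tO(\sqrt{HSAT}+H^2S^3A)$.
\end{theorem}
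\begin{proof}
Appendix~\ref{app:pooled} shows that \eqref{eq:pooled} satisfies Lemma~\ref{lem:good} without the clause on $\cF_j$. Apply Lemma~\ref{lem:potential} to $F_t=w$. Let $\phi_t$ be the minimum of $W_t-w-\Lambda_t$ on each fiber, and set $D_t=W_t-\phi_t-w-\Lambda_t\in[0,4H]$. Because of pooling, $u_t=g+\hat P\phi_{t+1}$ is exogenous and independent of the action. With this $u_t$, \eqref{eq:sandwich} holds by the same substitution as before.

Its left side gives $U_t\ge u_t+w+\Lambda_t$, and so $\underline U_t+2H\ge u_t$. Therefore
\[
W_t+\underline U_t=\min\{U_t,\underline U_t+2H\}\ge u_t+w+\Lambda_t,
\]
which shows that $\phi_t\ge u_t-\underline U_t$. Together with $W_t\le U_t-\underline U_t$, this gives \eqref{eq:excess} and hence \eqref{eq:key}. Lemma~\ref{lem:sum} completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Compression leaves a value range of up to $2SH$, because a long sequence of closely spaced values has no gap to shorten. Such sequences are a real obstacle for every learner.

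\begin{theorem}[Lower Bounds]\label{thm:lower}
There are absolute constants $c_1,C_1>0$ such that the following holds for $S\ge64$, $A\ge2$, $H\ge1$ and $T\ge C_1HS^4A$. In each setting, for every learner, some MDP with at most $S$ latent states and endogenous span at most $H$ has
\[
\Reg_T\ge c_1S^{\alpha}\sqrt{HSAT/\log S}.
\]
Here $\alpha=0$ in the separated setting, $\alpha=1/8$ in the invertibly mixed setting, and $\alpha=1/2$ in the mixed setting.
\end{theorem}

\begin{proof}
\textbf{The latent MDP.} Let $m\ge2$ be even and $k\ge1$, with $2mk\le S/2$. The states are the nodes of a complete binary tree with $\ell\in(S/8,S/4]$ leaves, together with \emph{ladder states}
\[
(y,e,i)\in\{1,\dots,m\}\times\{0,1\}\times\{1,\dots,k\}.
\]
The process starts at the root, and tree nodes give no reward. At an internal node, the first action moves left and the others move right. Each of the $N_{\rm a}=\ell A$ leaf--action pairs is an \emph{arm}, which leads to a random ladder state. A ladder state pays $y/m$. Whatever the action, it returns to the root with probability $1/(mH)$ and otherwise stays in place.

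The exogenous state of a tree node is its depth. That of a ladder state is $x=y-e$, regarded as distinct from the depths. Let $\theta_x=\min\{x,m-x\}/m$ and $\delta\in(0,1]$. An ordinary arm draws a ladder state uniformly. One special arm multiplies the uniform probabilities by
\[
1+(2e-1)\,\delta\,\theta_{y-e}.
\]
For $0<x<m$, this moves mass from $(x,0,i)$ to $(x+1,1,i)$, which lies in the same fiber. Also $\theta_0=\theta_m=0$. Hence this is an exogenous-state MDP. Since $\sum_x\theta_x=m/4$, the special arm has $\Pr(e=1)=1/2+\delta/8$.

Let $w=H(e-1)$ on the ladder, $w=0$ on the path from the root to the special leaf, and $w=-\delta H/8$ on the other nodes. Then \eqref{eq:bellman} holds with $g=0$ at internal nodes, $g=-H/2+\delta H/8$ at leaves, and $g=(x+1)/m$ on the ladder. So the endogenous span is at most $H$. Action gaps do not depend on the normalization of $w$, and every pass through the tree that ends at an ordinary arm incurs a gap of $\delta H/8$.

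\medskip\noindent\textbf{The three observation maps.}
Tree nodes are always observed. The likelihood ratio of the special arm against an ordinary one is
\[
1+\delta\theta^-_y+(2e-1)\,\delta\theta^+_y,\qquad\theta^\pm_y=(\theta_{y-1}\pm\theta_y)/2,
\]
where $\sum_y\theta_y^-=0$, $|\theta^-_y|\le1/(2m)$ and $0\le\theta^+_y\le1/2$. Suppose that $n\delta^2=m^2/32$. Let $M_2$ be the second moment, under the ordinary law, of the likelihood ratio of $n$ observed outcomes.

\emph{Separated.} Take $m=2$ and $k=1$. Then $M_2\le(1+\delta^2/4)^n\le\exp(1/32)$.

\emph{Mixed.} Take $k=1$ and the largest even $m\le S/4$. Reveal only $y=x+e$ on the ladder, which is a valid mixing. The observed likelihood ratio is $1+\delta\theta_y^-$, so $M_2\le\exp(n\delta^2/(4m^2))\le\exp(1/32)$.

\emph{Invertibly mixed.} Take the largest even $m$ with $4m^4\le S$, and $k=m^3$. Draw independent uniform signs $v_{y,i}$ and reveal $(y,(2e-1)v_{y,i},i)$. Ordinary arms look uniform for every $v$. For the special arm we use the mixture over $v$. With $v'$ an independent copy of $v$,
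\begin{align*}
M_2&=\E_{v,v'}\Big(1+\frac{\delta^2}m\sum_y(\theta_y^-)^2+\frac{\delta^2}{mk}\sum_{y,i}(\theta_y^+)^2v_{y,i}v'_{y,i}\Big)^n\\
&\le\exp\Big(\frac{n\delta^2}{4m^2}+\frac{n^2\delta^4}{32mk}\Big)\le\exp(1/32).
\end{align*}
The base of the power is nonnegative, being the mean of a product of likelihood ratios. We used $1+u\le\exp(u)$ and $\cosh u\le\exp(u^2/2)$.

In all three cases, the two laws of $n$ outcomes are at total variation distance at most $\frac12\sqrt{M_2-1}<0.1$.

\medskip\noindent\textbf{The regret.}
A cycle from the root back to the root has mean length $\mu=\log_2\ell+1+mH$, which is at most $\min\{SH,\,2mH\log_2S\}$. Set
\[
N=\lfloor T/(4\mu)\rfloor,\qquad n=\lceil4N/N_{\rm a}\rceil,\qquad\delta=m/\sqrt{32n}.
\]
For $C_1$ large, $N\ge N_{\rm a}m^2$. Hence $\delta\le1$ and $n\le5N/N_{\rm a}\le N/2$.

Extend the learner arbitrarily past time $T$, and run it with all arms ordinary. Some arm is pulled at most $N/N_{\rm a}$ times in expectation during the first $N$ cycles. With probability at least $3/4$, it is pulled at most $n$ times. This event is determined by the first $n$ outcomes of that arm, together with independent randomness whose law does not change when the arm is made special. So when that arm is special, the event has probability at least $0.65$, averaged over $v$ in the invertible case.

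By Markov's inequality, the first $N$ cycles finish by time $T$ with probability at least $3/4$. Both events therefore hold with probability at least $0.4$. By Lemma~\ref{lem:gaps}, for some instance,
\[
\Reg_T\ge0.4\cdot\frac N2\cdot\frac{\delta H}8-H\ge\frac{mH\sqrt{N_{\rm a}N}}{600}-H .
\]
For $C_1$ large, this is at least a constant times $\sqrt{mHSAT/\log S}$. The three choices of $m$ give the theorem.
\end{proof}

\begin{corollary}[Minimax Regret]\label{cor:minimax}
Let $S\ge64$, $A\ge2$, $H\ge1$ and $T\ge\max\{C_1,1\}H^3S^8A$. Over MDPs with at most $S$ latent states and endogenous span at most $H$, the minimax regret satisfies the following bounds, up to logarithmic factors.
\begin{center}
\begin{tabular}{lcc}
\toprule
Setting & Lower bound & Upper bound\\
\midrule
Separated & $\sqrt{HSAT}$ & $\sqrt{HSAT}$\\
Invertibly mixed & $S^{5/8}\sqrt{HAT}$ & $S\sqrt{HAT}$\\
Mixed & $S\sqrt{HAT}$ & $S\sqrt{HAT}$\\
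\bottomrule
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
For such $T$, the leading terms dominate in Theorems~\ref{thm:main}(a) and~\ref{thm:sep}. Combine these with Theorem~\ref{thm:lower}.
\end{proof}

\section{Discussion}

\subsection{RQ1: The Exogenous Time Scale}
For a given endogenous span, the bounds do not depend on $P_X$. The exogenous chain may mix arbitrarily slowly, be periodic, or enter one of several absorbing regimes. In the example of Section~\ref{sec:defs}, span-based bounds are linear in $T$ once $\tau\ge T$, whereas Theorem~\ref{thm:main} is unchanged.

\subsection{RQ2: The Need for Discovery}
Algorithm~\ref{alg:main} never tests a conditional independence or estimates $\xi$. The decomposition appears only in the analysis, so it need not be unique or identifiable. The guarantee holds if any latent representation meets the stated bounds $H$ and $Z$.

\subsection{RQ3: The Value of the Decomposition}
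In the worst case, being given the exogenous state improves the regret by a factor $\sqrt S$, up to logarithms. A polynomial part of this advantage remains when the mixing loses no information. Hence no discovery procedure, whatever its computational cost, can always match a learner that is told the decomposition.

\section{Limitations}

Two gaps remain. We do not know how to compute the fixed point of Theorem~\ref{thm:main}(a) in polynomial time. For invertible mixing, we only locate the exponent of $S$ between $5/8$ and $1$; the matching lower bound uses a many-to-one mixing.

The results are tabular, and $S$ counts all observed states, including variation of exogenous origin. Exogeneity must be exact and the observed state must be Markov. The learner needs an upper bound on the endogenous span. Our lower-order terms are large, and we have run no experiments.

\section{Concluding Remarks}

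Removing an exogenous reward appears to require knowing which part of the state is exogenous. In finite MDPs with a known bound on the endogenous span, it is enough to shorten the large gaps in an optimistic value function. This removes the exogenous time scale from the regret, and with a fixed-point planner it attains the minimax rate under unknown mixing. Since gap compression uses only the values of states, a natural next step is to combine it with function approximation.

\appendix

\section{Proofs of the Lemmas for Gap Compression}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Fix $\psi\in\Psi$, and let $u^*=\max\{0,\max_z(g+P_X\phi_\psi)(z)\}$. Since $g\le1$ and $\phi_\psi\le\psi(u^*)$,
\begin{equation}\label{eq:ustar}
u^*-\psi(u^*)\le1,\qquad\text{and so}\qquad u^*\le B+1 .
\end{equation}
Replacing $\psi$ by $\psi(\min\{\cdot,u^*\})$ does not change $\phi_\psi$. We may thus assume that $\psi$ is constant beyond $u^*$.

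For $0\le j\le j_*$, put $\eta=2^{-j}$. Define $\psi^{(j)}$ by rounding $\psi$ down to a multiple of $\eta$ at each point of $\eta\mathbb Z$ and interpolating linearly. On each grid cell, $\psi^{(j)}$ has slope $0$ or $1$. Hence $\psi^{(j)}\in\Psi$, and $\|\psi-\psi^{(j)}\|_\infty\le2\eta$. Moreover, $\psi^{(j)}$ determines $\psi^{(j-1)}$, by rounding again on the coarser grid.

We count the possible maps $\psi^{(j)}$. Let $k^*=\lfloor u^*/\eta\rfloor$, which is less than $M:=4HS^2$. The function $v-\psi(v)$ is nondecreasing. So by \eqref{eq:ustar}, the number of cells in $[0,k^*\eta]$ with slope $0$ is
\[
\frac{k^*\eta-\psi^{(j)}(k^*\eta)}\eta<\frac{k^*\eta-\psi(k^*\eta)}\eta+1\le2^j+1 .
\]
The map $\psi^{(j)}$ is constant beyond $(k^*+1)\eta$. It is therefore specified by $k^*$, a list of at most $2^j$ cells, and the slope on one more cell. This gives at most $2M^{2^j+1}\le M^{3\cdot2^j}\le\exp(2^j\iota_0/2)$ possibilities.

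Now set
\[
f_0=\phi_{\psi^{(0)}},\qquad f_j=\phi_{\psi^{(j)}}-\phi_{\psi^{(j-1)}}\quad(1\le j\le j_*),\qquad f_{j_*+1}=\phi_\psi-\phi_{\psi^{(j_*)}} .
\]
Let $\cF_j$ be the set of all $f_j$ obtained as $\psi$ ranges over $\Psi$. For $j\le j_*$, the map $\psi^{(j)}$ determines $f_j$, so $\cF_j$ has the stated size. Every solution of \eqref{eq:phi} lies in $[0,B]$, so $\|f_j\|_\infty\le B$.

Equation~\eqref{eq:phi} gives $0\le f_0\le1+P_Xf_0$. For any $\psi',\psi''\in\Psi$, it also gives
\[
|\phi_{\psi'}-\phi_{\psi''}|\le|P_X(\phi_{\psi'}-\phi_{\psi''})|+\|\psi'-\psi''\|_\infty .
\]
The last term is at most $6\cdot2^{-j}$ for $f_j$ with $1\le j\le j_*$. For $f_{j_*+1}$ it is at most $2\cdot2^{-j_*}\le4/S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
All the inequalities are trivial at unvisited pairs. The outcomes of successive visits to $(s,a)$ can be regarded as an initial segment of an independent, identically distributed sequence. For a fixed function $f$ and $n$ samples from a law $p$, Bernstein's inequality gives, with probability at least $1-2\exp(-y)$,
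\begin{equation}\label{eq:bernstein}
|(\hat p-p)f|\le\sqrt{2y\Var_p(f)/n}+2\|f\|_\infty\,y/n .
\end{equation}
Fix $(z,a)$ and let $p$ be the law of $\sigma(z')$. For $f$ on $\cZ$, let $\bar f(s')$ be the mean of $f$ under $P_{z,a}$ given $\sigma(z')=s'$. Then $(\hat P-P)_{z,a}f=(\hat p-p)\bar f$, and conditioning increases neither the variance nor the supremum norm.

Apply \eqref{eq:bernstein} with $y=\iota_0$ to the reward, to $\bar w$, and to the indicator of each $s'$. Apply it with $y=2^j\iota_0$ to $\bar f$ for each $f\in\cF_j$. Over all $(z,a)$ and $n\le T$, the total failure probability is at most
\[
2ZAT\big((S+2)\exp(-\iota_0)+J\exp(-\iota_0/2)\big)\le1/(2HT).
\]
As $2^j\le S$, this proves the claims about $\hat r$, $w$ and $\cF_j$. For an arbitrary $f$, the bounds for indicators and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:uniform}
|(\hat p-p)\bar f|\le\sum_{s'}|\hat p(s')-p(s')|\,|\bar f(s')-p\bar f|
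\le\sqrt{2S\iota_0\Var(f)/n}+4S\|f\|_\infty\iota_0/n ,
\end{equation}
so $f$ is $S$-accurate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
By \eqref{eq:params}, $\|\Lambda_t\|_\infty\le\lambda JSB^2\le1/S$ and $SB\le1/\lambda$. The hypothesis on $f_{i,t}$ gives $f_{i,t}^2-(Pf_{i,t+1})^2\le2B\eta_i$, and hence
\[
\Var(f_{i,t+1})\le P(f_{i,t+1}^2)-f_{i,t}^2+2B\eta_i .
\]
Accuracy and the inequality $\sqrt{uv}\le\lambda u+v/\lambda$ give
\[
|(\hat P-P)f_{i,t+1}|\le\lambda d_i\Var(f_{i,t+1})+2\iota/(\lambda n).
\]
Summing over $i$,
\[
|(\hat P-P)F_{t+1}|\le P\Lambda_{t+1}-\Lambda_t+2\lambda B\kappa+2J\iota/(\lambda n).
\]
Since $\Lambda_{t+1}$ is $S$-accurate and bounded by $1/S$, we have
\[
|(\hat P-P)\Lambda_{t+1}|\le\sqrt{\iota/n}+\iota/n\le\lambda+2\iota/(\lambda n).
\]
Similarly, $|\hat r-r|\le\lambda+\iota/(\lambda n)$. Add the three bounds, and use $2\lambda B\kappa+2\lambda\le\epsilon$ and $2J+3\le3J$.
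\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Fix a good epoch, a state and a greedy action, and let $\nu=\Var(D_{t+1})$. Since $D_{t+1}$ is $S$-accurate,
\[
(\hat P-P)D_{t+1}\le\nu/(8B)+4BS\iota/n .
\]
Put $\rho=2\beta_t+2H/T+4BS\iota/n$, which is nonnegative by Lemma~\ref{lem:potential}. Then \eqref{eq:key} gives
\begin{equation}\label{eq:drift}
\Delta+D_t\le PD_{t+1}+\nu/(8B)+\rho .
\end{equation}
Because $\Delta\ge0$ and $0\le D_t+PD_{t+1}\le4B$, it follows that $D_t^2-(PD_{t+1})^2\le\nu/2+4B\rho$. Hence
\[
\nu\le2\big(P(D_{t+1}^2)-D_t^2\big)+8B\rho .
\]
Substitute this into \eqref{eq:drift} and expand $\beta_t$. With $\Phi_t=D_t+D_t^2/(4B)+4\Lambda_t\in[-4,3B]$, we obtain
\begin{equation}\label{eq:telescope}
\Delta\le P\Phi_{t+1}-\Phi_t+4\epsilon+4H/T+(4c+8BS\iota)/n .
\end{equation}

There are at most $K=SA\log_2(4T)$ epochs. Also $\sum_t1/n(s_t,a_t)\le K$. Indeed, the first visit to a pair contributes $1$, and the visits preceded by between $2^j$ and $2^{j+1}-1$ earlier visits contribute at most $1$ in total.

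Whether the current epoch is good is determined at its start, and so are its functions $\Phi_t$. In expectation we may therefore replace $P_{z_t,a_t}\Phi_{t+1}$ by $\Phi_{t+1}(z_{t+1})$. The resulting differences telescope within each good epoch to at most $5B$. Epochs that are not good contribute at most $(H+1)T/(2HT)\le1$ to $\E\sum_t\Delta(z_t,a_t)$. By \eqref{eq:telescope} and Lemma~\ref{lem:gaps},
\[
\Reg_T\le4\epsilon T+(5B+4c+8BS\iota)K+5H+1=\tO(\lambda B\kappa T+SA/\lambda).
\]
The choice of $\lambda$ in \eqref{eq:params} gives the claim.
\end{proof}

\section{Accuracy of the Pooled Estimator}\label{app:pooled}

We show that, with probability at least $1-1/(2HT)$, the estimator \eqref{eq:pooled} makes every function $S$-accurate and $w$ $1$-accurate in every epoch. The reward estimate is unchanged. Here $\lesssim$ hides absolute constants, which are absorbed by $C_0$.

Fix a pair $(z,a)$ with $n\ge1$ visits. Write $p=P_{z,a}$, $\hat p=\hat p_{z,a}$, $\tilde p=\hat P_{z,a}$, $q=q_{\xi(z)}$ and $\varrho=\iota_0/n$. We write $p(x)$ for the mass of fiber $x$. The law $q$ is an empirical version of $p(x)$ based on at least $n$ samples. Let $\bar w(x)$ and $\hat w(x)$ be the means of $w$ under $p(\cdot\mid x)$ and $\hat p(\cdot\mid x)$, with $\bar w(x)=0$ if $p(x)=0$.

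Apply \eqref{eq:bernstein} with $y=\iota_0$ as follows. For $\hat p$, apply it to the indicators of states and fibers, to $w$ and $\bar w$, and to each $(w-\bar w)\mathbf 1_{\xi^{-1}(x)}$. For $q$, apply it to $\bar w$ and the indicators of fibers. Including the reward estimates, a union bound over pairs and sample sizes has failure probability at most $1/(2HT)$.

Call $x$ \emph{heavy} if $p(x)\ge32\varrho$, and \emph{light} otherwise. For light $x$, we have $|q(x)-\hat p(x)|\lesssim\varrho$. For heavy $x$,
\begin{equation}\label{eq:heavy}
\hat p(x)\ge p(x)/2,\qquad|q(x)-\hat p(x)|\lesssim\sqrt{p(x)\varrho},\qquad|\hat w(x)-\bar w(x)|\lesssim H\sqrt{\varrho/p(x)} .
\end{equation}
For $z'$ in fiber $x$,
\[
\tilde p(z')-\hat p(z')=(q(x)-\hat p(x))\,\hat p(z'\mid x).
\]
If $x$ is light, this is $O(\varrho)$. If $x$ is heavy, then $\hat p(z'\mid x)\lesssim(p(z')+\varrho)/p(x)$, so it is $O(\sqrt{p(z')\varrho}+\varrho)$. Thus $|\tilde p(z')-p(z')|\lesssim\sqrt{p(z')\varrho}+\varrho$ for all $z'$. As in \eqref{eq:uniform}, every function is $S$-accurate.

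For $w$, write
\[
(\tilde p-p)w=(\hat p-p)w+(q-\hat p)\bar w+\sum_x(q(x)-\hat p(x))(\hat w(x)-\bar w(x)).
\]
Since $\Var_p(\bar w)\le\Var_p(w)$, the first two terms are $O(\sqrt{\Var_p(w)\varrho}+H\varrho)$. Each summand of the third is $O(H\varrho)$, by \eqref{eq:heavy} for heavy $x$ and by $|\hat w-\bar w|\le H$ for light $x$. The same estimates hold with $\|w\|_\infty$ in place of $H$, since they use only that $w$ takes values in $[-H,0]$. There are at most $S$ fibers, so $w$ is $1$-accurate. \qed

\end{document}
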